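# RANDOM WALK K-ARMED BANDITS: A NEAR-OPTIMAL POLICY FOR ALL KNOWN CENTERED STEP LAWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a bandit whose $K$ arms are independent random walks. The learner observes the exact value of the arm it plays, and regret is measured against a clairvoyant oracle. For one simple random walk and one safe arm, Cesari, Colomboni, Paravalos and Singal obtained regret $\widetilde O(T^{5/6})$. We allow any number of arms, each with its own known starting point and known step law, and assume only that the steps are integrable with mean zero. We introduce Ledger, a policy that does no planning, and prove that on every such instance its expected regret is at most

$$8R_T^*+O(\ln^5(KT))\,\Gamma .$$

Here $R_T^*$ is the optimal expected regret for that instance, and $\Gamma$ is the expected cost of pulling each arm once at time $T$. The proof shows that, up to the same factor and additive term, the problem splits into $K$ one-armed problems. As an application, consider $K\le T$ walks with a common starting point and a common symmetric step law whose tails are of order $x^{-\alpha}$, where $1<\alpha\le4$. We show that the optimal regret is $\widetilde\Theta(KT\,b^{1-\alpha/2})$, with $b=\max\{\sqrt T,(KT)^{1/\alpha}\}$. If also $\alpha<4$ and $K\le T^{1-\varepsilon}$, Ledger is within a factor $8+o(1)$ of optimal.

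## 1 Setting

Fix a number of arms $K\ge2$ and a horizon $T\ge2$. The value of arm $j\in[K]$ at time $t$ is

$$X_t^j:=X_0^j+\sum_{s=1}^t\xi_s^j .$$

The starting points are deterministic and all steps are independent. The steps of arm $j$ have a common law $\nu_j$, which is integrable and has mean zero. A safe arm corresponds to $\nu_j=\delta_0$. The model of Cesari et al. [1] consists of one safe arm and one Rademacher walk, both started at $0$.

We write $S_a^j$ for a sum of $a$ independent steps with law $\nu_j$, and $\sigma_j(a):=\mathbb E|S_a^j|$. The function $\sigma_j$ is nondecreasing and subadditive, and $\mathbb E(S_a^j)_+=\sigma_j(a)/2$.

**Online Protocol**

For $t=1,\dots,T$:

1. The learner selects an arm $A_t\in[K]$.
2. The learner earns and observes $X_t^{A_t}$.

**Information Structure**

The learner knows $T$, the starting points and the step laws. A policy selects $A_t$ from past actions and observations, possibly at random. Every walk moves in every round, whether or not it is played.

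**Oracle and regret**

The oracle earns $M_t:=\max_jX_t^j$, and the gap of arm $j$ is $\Delta_t^j:=M_t-X_t^j$. The expected regret of a policy $\pi$ and the optimal regret of the instance are

$$R_T(\pi):=\mathbb E\sum_{t=1}^T\Delta_t^{A_t},\qquad R_T^*:=\inf_\pi R_T(\pi).$$

We also use

$$F:=\mathbb E M_T-M_0,\qquad \Gamma:=\sum_{j=1}^K\mathbb E\Delta_T^j .$$

The quantity $F$ is the optimal regret when all arms are revealed after each round. The quantity $\Gamma$ is the analogue of the additive sum of gaps in regret bounds for stationary bandits. They satisfy (see Appendix, Proposition 5.1)

$$F\le R_T^*,\qquad KF\le\Gamma,\qquad \sigma_j(T)\le2\Gamma, \tag{1}$$

and $KF=\Gamma$ when the starting points coincide. If $\Gamma=0$, every policy has zero regret, so we assume $\Gamma>0$.

**The isolated problems**

Let $Y_t^j:=\max_{i\ne j}X_t^i$. In the *isolated problem* of arm $j$, the learner sees all the other arms for free, up to and including the current round. It then either plays arm $j$ and observes it ($I_t=1$), or collects $Y_t^j$ ($I_t=0$). The optimal regret of this problem is

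$$\rho_j:=\inf\ \mathbb E\sum_{t=1}^T\Big(I_t\,(Y_t^j-X_t^j)_++(1-I_t)(X_t^j-Y_t^j)_+\Big).$$

By conditioning on the random seed, the infimum may be taken over deterministic policies.

## 2 Challenges

We want a policy whose regret is comparable to $R_T^*$ on each instance. There are three obstacles.

1. **There is no common rate.** The steps may be skewed or have infinite variance, and the order of $R_T^*$ depends on their laws. We must compare with the optimal policy without knowing what it does or what it achieves.
2. **The two policies have different information.** The optimal policy may probe an arm when this is cheap and use the observation much later.
3. **The arms interact.** If many unobserved arms are likely to beat the current favorite, each looks worth probing, although finding one of them may be enough. Treating the arms separately could then waste a factor $K$.

Some knowledge of the step laws is necessary. Without it, every policy loses a factor $\Omega(\sqrt T)$ on some two-armed instance (see Appendix, Proposition 5.2).

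**Earlier work.** Cesari et al. [1] bound the regret in their two-armed model between $\Omega(\sqrt T)$ and $\widetilde O(T^{5/6})$. The closest work with many arms is by Slivkins and Upfal [2]. They treat light-tailed walks reflected in a bounded interval, and obtain nearly matching bounds on the steady-state regret when the played state is observed. Our $\widetilde O(K\sqrt T)$ bound for light tails is the analogue of their rate.

Planning in general restless bandits is PSPACE-hard [3]. Guha, Munagala and Shi [4] use Whittle's relaxation [5] to approximate the optimal *reward* within a constant factor for a class of Markov arms. A guarantee of that type would allow regret of order $T^{3/2}$ in the model of [1]. Sellke and Valiant [6] prove that Thompson sampling is 2-competitive for the number of suboptimal pulls, with independent arms that evolve only when played. We know of no earlier comparison with the optimal *regret* for random-walk arms that is uniform in the number of arms and in the step laws.

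Several ingredients are borrowed. Alternating between the leader and a probe comes from [2]. Expected improvement per unit cost is used in Bayesian optimization [7]. Buying with probability equal to benefit over price appears in Meyerson's online facility location algorithm [8], and balancing two expected costs against an unknown optimal policy appears in Levi et al. [9]. The main new ingredient is Proposition 3.6, which uses the exchangeability of the steps to remove the third obstacle.

## 3 Algorithm

Ledger works in pairs of rounds. It first plays the arm with the largest last observed value, and sees a value $v$. For every other arm $j$, it computes the expected cost $d_j$ of a probe and the expected improvement $e_j$ over $v$.

An arm is *calm* if it was observed recently and lies well below $v$. A calm arm is probed with probability $e_j/d_j$, so the expected amount spent on it equals its expected improvement. The remaining arms are *urgent* and are served greedily.

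**Algorithm** Ledger

1. **Input:** horizon $T$, starting points, step laws.
2. **Initialize:** $N\leftarrow\lceil1000\ln^2(KT)\rceil$, and $m^j\leftarrow X_0^j$, $\tau_j\leftarrow0$ for all $j$. Any pull of arm $j$ at time $s$ sets $m^j\leftarrow X_s^j$ and $\tau_j\leftarrow s$.
3. **For** each odd $t\le T$:
   - **Pull** the lowest-indexed $\ell\in\arg\max_jm^j$ and set $v\leftarrow X_t^\ell$. Stop if $t=T$.
   - For $j\ne\ell$, set $a_j\leftarrow t-\tau_j$, $\ d_j\leftarrow v-m^j$ and $e_j\leftarrow\mathbb E(S^j_{a_j}-d_j)_+$. Set $\lambda\leftarrow\sum_{j\ne\ell}e_j$.
   - Call $j\ne\ell$ **calm** if $a_j\le t/N$, $\ d_j>N\sigma_j(a_j)$ and $d_j>2\lambda$. Otherwise call it **urgent**.
   - In round $t+1$, **pull** one arm:
     - each calm arm $j$ has probability $e_j/d_j$;
     - an urgent arm with the largest $e_j$, if there is one, has probability $1/4$;
     - arm $\ell$ has the remaining probability.

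The probabilities of the calm arms sum to at most $1/2$, so the rule is well defined. Each pair of rounds requires $O(K)$ one-dimensional expectations. We have not optimized constants or logarithms.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every instance of the model of Section 1,*

$$\frac12\sum_{j=1}^K\rho_j\ \le\ R_T^*\ \le\ R_T(\mathrm{Ledger})\ \le\ 4\sum_{j=1}^K\rho_j+C\ln^5(KT)\,\Gamma .$$

*In particular, $R_T(\mathrm{Ledger})\le8R_T^*+C\ln^5(KT)\,\Gamma$.*

With a common starting point, (1) gives $\Gamma\le KR_T^*$. For fixed $K$, Ledger is then optimal up to a factor $O(\ln^5T)$, uniformly over all step laws.

The comparison between $R_T^*$ and $\sum_j\rho_j$ needs some additive term. Take Rademacher walks started at $0$, fix $T$, and let $K\to\infty$. Never playing arm $j$ gives $\rho_j\le2T^2(1-2^{-T})^{K-1}$. Thus $\sum_j\rho_j\to0$, while $R_T^*\ge F\to T$.

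Theorem 3.1 reduces the computation of rates to one arm at a time. In the next statement, $\widetilde O,\widetilde\Omega,\widetilde\Theta$ refer to $T\to\infty$. They hide powers of $\ln T$ and constants that depend on the step law but not on $K$.

**Theorem 3.2.** *Let $2\le K\le T$ and $1<\alpha\le4$. Suppose that all arms start at $0$ and that, apart from at most one safe arm, they share a symmetric step law with*

$$c_-x^{-\alpha}\le\mathbb P(\xi>x)\le c_+x^{-\alpha}\qquad(x\ge1),$$

*where $c_-,c_+>0$. Put $b:=\max\{\sqrt T,(KT)^{1/\alpha}\}$. Then both $R_T^*$ and $R_T(\mathrm{Ledger})$ are*

$$\widetilde\Theta\big(KT\,b^{1-\alpha/2}\big)=\begin{cases}\widetilde\Theta\big((KT)^{1/2+1/\alpha}\big)&\text{if }K\ge T^{\alpha/2-1},\\[2pt] \widetilde\Theta\big(KT^{3/2-\alpha/4}\big)&\text{if }K<T^{\alpha/2-1}.\end{cases}$$

*If $\alpha<4$ and $K\le T^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then $R_T(\mathrm{Ledger})\le(8+o(1))R_T^*$. The upper bound $\widetilde O(KTb^{1-\alpha/2})$ holds without the lower tail assumption.*

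For Rademacher steps we may take $\alpha=4$ in the upper bound, which gives $\widetilde O(K\sqrt T)$. In the model of [1], this matches their lower bound up to logarithms.

### 3.1 Regret Decomposition

Let $\tau_j(t)$ and $m_t^j$ be the values of $\tau_j$ and $m^j$ after round $t$. We use two filtrations.

- $\mathcal F_t$ is generated by the actions and all the walks up to time $t$.
- $\mathcal G_t$ is generated by the actions up to time $t$ and, for each $j$, the path of arm $j$ up to time $\tau_j(t)$.

Each action depends only on revealed values and fresh randomness, and it reveals an initial segment of the unrevealed steps of one arm. Induction on $t$ therefore gives the following fact.

**Fresh steps.** *Given $\mathcal G_t$, the sequences $(\xi_s^j)_{s>\tau_j(t)}$, $j\in[K]$, have their original laws and are independent of each other and of $A_{t+1}$.*

In particular, $m_t^j=\mathbb E[X_T^j\mid\mathcal G_t,A_{t+1}]$. Hence

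$$V_t:=\max_jm_t^j\qquad\text{and}\qquad D_t^j:=V_t-m_t^j\ge0$$

are submartingales for the filtration $\sigma(\mathcal G_t,A_{t+1})$, with $\mathbb EV_T\le\mathbb EM_T$ and $\mathbb ED_T^j\le\mathbb E\Delta_T^j$.

Let $\mathcal T$ be the set of odd $t<T$. For $t\in\mathcal T$, the quantities $\ell,v,a_j,d_j,e_j,\lambda$ are $\mathcal G_t$-measurable, and we usually omit their time index. Note that $e_j=\mathbb E[(X_t^j-v)_+\mid\mathcal G_t]$.

We call the pull in round $t+1$ *forced* if it selects an urgent arm $j$ with $d_j>2\lambda$. Define

$$\Lambda:=\sum_{t\in\mathcal T}\mathbb E\lambda_t,\qquad R_{\rm forced}:=\sum_{t\in\mathcal T}\mathbb E\big[d_{A_{t+1}}\,\mathbb I\{\text{pull }t+1\text{ is forced}\}\big].$$

**Lemma 3.3.** $R_T(\mathrm{Ledger})\le\frac72\Lambda+R_{\rm forced}+2F$.

*Proof.* Fix $t\in\mathcal T$. The regret in round $t$ is $M_t-v\le\sum_{j\ne\ell}(X_t^j-v)_+$, so its mean is at most $\mathbb E\lambda$. With $d_\ell:=0$, the expected regret in round $t+1$ is

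$$\mathbb E[M_{t+1}-M_t]+\mathbb E[M_t-v]+\mathbb E[d_{A_{t+1}}].$$

The first terms sum to at most $F$ over $t\in\mathcal T$, and the second term is at most $\mathbb E\lambda$. In the third term, given $\mathcal G_t$, calm arms contribute $\sum_{j\text{ calm}}(e_j/d_j)d_j\le\lambda$. An urgent pull that is not forced contributes at most $\frac14\cdot2\lambda$.

If $T$ is odd, the last round earns $\mathbb EV_{T-1}\ge M_0$ in expectation, so it costs at most $F$. $\square$

### 3.2 Upper Bound

**Bounding the forced regret $R_{\rm forced}$**

**Proposition 3.4.** $R_{\rm forced}\le\big(2+N\ln T+18N^2\ln(3NT)\big)\Gamma$.

A forced pull of arm $j$ is either *old*, meaning $a_j>t/N$, or *near*, meaning $d_j\le N\sigma_j(a_j)$. Each arm has few old pulls. A near pull changes $D^j$ by a noticeable fraction of its size, which we can charge to a convex potential.

*Proof.* If $t<t'$ both lead to old pulls of arm $j$, then $t'-t>t'/N$. So arm $j$ has at most $1+N\ln T$ old pulls. Since $d_j\le D_t^j\le\mathbb E[D_T^j\mid\mathcal G_t,A_{t+1}]$, their total expected cost is at most $(1+N\ln T)\,\mathbb E\Delta_T^j$.

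For near pulls, let $\delta:=\Gamma/T$. Let $f$ be the continuously differentiable function that vanishes on $(-\infty,\delta]$, has $f''(y)=1/y$ on $(\delta,3N\Gamma)$, and is affine afterwards. It is convex and nondecreasing, and $f(y)\le y\ln(3NT)$ for $y\ge0$. Thus $f(D_t^j)$ is a submartingale whose total expected increase is at most $\ln(3NT)\,\mathbb E\Delta_T^j$.

Consider a near pull of arm $j$ in round $t+1$, and write $D:=D_t^j$. Jensen's inequality gives $e_i\ge m_t^i-v$ for all $i\ne\ell$, so $V_t-v\le\lambda<d_j/2$. Using (1),

$$0<d_j\le D\le\tfrac32d_j\le\tfrac32N\sigma_j(a_j)\le3N\Gamma .$$

After the pull, $D_{t+1}^j=(D-S)_+$, where $S$ is distributed as $S^j_{a_j+1}$. In particular, $\mathbb ES_+\ge D/(3N)$.

The function $g(y):=f(D-y)-f(D)+f'(D)y$ is convex and nonnegative. It vanishes at $0$ and is nondecreasing on $[0,\infty)$. If $D\ge2\delta$, the conditional expected increase of $f(D^j)$ is therefore

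$$\mathbb Eg(S)\ge\mathbb Eg(S_+)\ge g\Big(\frac D{3N}\Big)\ge\frac1{2D}\Big(\frac D{3N}\Big)^2\ge\frac{d_j}{18N^2}.$$

Hence these pulls cost at most $18N^2\ln(3NT)\,\mathbb E\Delta_T^j$ in expectation. The pulls with $D<2\delta$ cost at most $(T/2)\cdot2\delta=\Gamma$ over all arms together. Summing over $j$ completes the proof. $\square$

**Bounding the total improvement $\Lambda$**

For $t\in\mathcal T$ and $u\in\mathbb R$, let $q_j(u):=\mathbb P(X_t^j>u\mid\mathcal G_t)$ and

$$n_{\rm calm}(u):=\sum_{j\text{ calm}}q_j(u),\qquad n_{\rm urg}(u):=\sum_{j\text{ urgent}}q_j(u),\qquad n:=n_{\rm calm}+n_{\rm urg}.$$

Then $\lambda=\int_v^\infty n(u)\,du$. Define

$$\lambda^{\rm urg}:=\sum_{j\text{ urgent}}e_j,\qquad u^*:=\inf\{u\ge v:n(u)\le\tfrac18\},\qquad e_j^*:=\mathbb E[(X_t^j-u^*)_+\mid\mathcal G_t].$$

By right-continuity, $n(u^*)\le1/8$. On $[v,u^*)$ we have $n\le2(n-\frac1{16})\le2(n_{\rm calm}-\frac1{16})_++2n_{\rm urg}$. Splitting the integral at $u^*$ gives

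$$\lambda\ \le\ 2\lambda^{\rm urg}+2\int_v^\infty\big(n_{\rm calm}(u)-\tfrac1{16}\big)_+du+\sum_{j\text{ calm}}e_j^* . \tag{2}$$

The next three propositions bound the three terms.

**Proposition 3.5** (Urgent arms)**.** $\sum_{t\in\mathcal T}\mathbb E\lambda_t^{\rm urg}\le4\Gamma$.

*Proof.* Fix $t\in\mathcal T$. By the choice of $\ell$, we have $\mathbb Ev=\mathbb EV_{t-1}$. If $A_{t+1}=\ell$, then $V_{t+1}\ge X_{t+1}^\ell$, which has conditional mean $v$. If $A_{t+1}=j\ne\ell$, then $V_{t+1}\ge\max\{v,X_{t+1}^j\}$, which has conditional mean at least $v+e_j$.

The best urgent arm has $e_j\ge\lambda^{\rm urg}/K$ and is pulled with probability $1/4$. Hence

$$\mathbb EV_{t+1}-\mathbb EV_{t-1}\ge\frac{\mathbb E\lambda_t^{\rm urg}}{4K}.$$

The left-hand sides sum to at most $F$, and $KF\le\Gamma$. $\square$

**Proposition 3.6** (Calm arms do not crowd)**.** *For every $t\in\mathcal T$,*

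$$\mathbb E\int_v^\infty\big(n_{\rm calm}(u)-\tfrac1{16}\big)_+du\ \le\ \mathbb E\lambda_t^{\rm urg}+\frac\Gamma T .$$

A calm arm can exceed $v$ only through an unusual surge in its most recent steps. Since the steps are exchangeable, a walk that reaches a high level is unlikely to have surged at that particular moment. So if calm arms are likely to exceed a level, many other arms should exceed it without a surge, and those arms must be urgent. An exponential moment makes this precise even though the observation times are adaptive.

*Proof.* Let $L:=\ln(KT)$ and $a_0:=\lfloor t/N\rfloor$. If $a_0=0$ there are no calm arms, so assume $a_0\ge1$. Define the surge event

$$J_j:=\big\{X_t^j-X_{t-a}^j>N\sigma_j(a)\text{ for some }1\le a\le a_0\big\}.$$

*Step 1: surges are rare.* For a safe arm, $J_j$ is empty. Otherwise, apply Doob's inequality to the steps taken in reverse order. The range $2^k\le a<2^{k+1}$ contributes probability at most

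$$\frac{\mathbb E(S^j_{2^{k+1}})_+}{N\sigma_j(2^k)}\le\frac1N .$$

Thus $\mathbb P(J_j)\le\log_2(2T)/N$.

*Step 2: surges remain rare at high levels.* Fix a deterministic level $u$, and put

$$p_j:=\mathbb P(X_t^j>u,\ J_j),\qquad p_j':=\mathbb P(X_t^j>u,\ J_j^c).$$

Split the last $Na_0$ steps of arm $j$ up to time $t$ into $N$ blocks of length $a_0$. The event $J_j$ is a property of the last block. Let $B$ be the number of blocks with this property. Exchanging two blocks preserves both the law of the steps and $X_t^j$, so

$$Np_j=\mathbb E\big[B\,\mathbb I\{X_t^j>u\}\big].$$

The variable $B$ is binomial with mean at most $\log_2(2T)$, so $\mathbb Ee^B\le e^{(e-1)\log_2(2T)}\le T^5$. From $B\le5L+e^{B-5L}$ we get $Np_j\le5L(p_j+p_j')+1/K$. Since $N\ge10L$,

$$p_j\le\frac{10Lp_j'+2/K}{N}. \tag{3}$$

*Step 3: an exponential moment.* Let $\theta:=48L$ and $W(u):=\prod_jW_j(u)$, where

$$W_j(u):=\begin{cases}1+\theta&\text{on }\{X_t^j>u\}\cap J_j,\\ 1/2&\text{on }\{X_t^j>u\}\cap J_j^c,\\ 1&\text{on }\{X_t^j\le u\}.\end{cases}$$

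These factors do not depend on the policy, and they are independent. By (3) and $N\ge1000L^2$,

$$\mathbb EW_j(u)=1+\theta p_j-p_j'/2\le1+1/K. \tag{4}$$

Now condition on $\mathcal G_t$ and suppose that $v\le u$. The factors are still independent, and $W_\ell(u)=1$.

If $j$ is calm, then $X_t^j>u$ implies $X_t^j-X_{t-a_j}^j>d_j>N\sigma_j(a_j)$, with $a_j\le a_0$. So it implies $J_j$, and Markov's inequality gives $q_j(u)\le1/N\le1/\theta$. Therefore

$$\mathbb E[W_j(u)\mid\mathcal G_t]=1+\theta q_j(u)\ge2^{\theta q_j(u)}.$$

If $j$ is urgent, then $\mathbb E[W_j(u)\mid\mathcal G_t]\ge1-q_j(u)/2\ge2^{-q_j(u)}$. Multiplying over the arms,

$$2^{\theta n_{\rm calm}(u)-n_{\rm urg}(u)}\le\mathbb E[W(u)\mid\mathcal G_t].$$

Using $y\le2^y$ and $2^{-\theta/16}\le(KT)^{-2}$, we conclude that on $\{v\le u\}$,

$$\theta\big(n_{\rm calm}(u)-\tfrac1{16}\big)\le n_{\rm urg}(u)+(KT)^{-2}\,\mathbb E[W(u)\mid\mathcal G_t]. \tag{5}$$

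*Step 4: integration over levels.* For calm $j$ and $u>v$, Markov's inequality and (1) give $q_j(u)\le\Gamma/(u-v)$. So the integrand in the proposition vanishes for $u>v+16K\Gamma$.

Since $v$ is the value of one of the arms,

$$\mathbb E\big[W(u)\,\mathbb I\{v\le u\le v+16K\Gamma\}\big]\le\sum_{i=1}^K\mathbb E\big[W(u)\,\mathbb I\{X_t^i\le u\le X_t^i+16K\Gamma\}\big].$$

On the $i$-th event, $W_i(u)=1$. The other factors are independent of that event, and by (4) their product has mean at most $e$. The integral of the right-hand side over $u\in\mathbb R$ is therefore at most $16eK^2\Gamma$.

Integrate (5) over $[v,v+16K\Gamma]$ and take expectations. The quantity in the proposition is at most

$$\frac1\theta\Big(\mathbb E\lambda^{\rm urg}+\frac{16e\,\Gamma}{T^2}\Big).$$

This proves the claim, because $\theta\ge48>16e$. $\square$

**Proposition 3.7** (Comparison with the isolated problem)**.** *For every arm $j$,*

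$$\frac78\sum_{t\in\mathcal T}\mathbb E\big[e_j^*\,\mathbb I\{j\text{ is calm at }t\}\big]\le\rho_j+F .$$

We run an isolated policy on the same walks as Ledger. If it has not played arm $j$ since Ledger last did, it misses the same improvement. If it has, it paid for that play, and we keep the payment as a deposit against Ledger's next probe. The price of a probe changes over time, but its total upward drift is only $F$.

*Proof.* Fix a deterministic isolated policy with decisions $I_t$. Let $H_t$ be the indicator that $I_s=1$ for some $s\in(\tau_j(t),t]$. Then $H_0=0$, the variable $H_t$ is $\mathcal F_t$-measurable, and

$$H_t\le H_{t-1}\mathbb I\{A_t\ne j\}+I_t .$$

Moreover,

$$\mathbb E[\Delta_t^j-\Delta_{t-1}^j\mid\mathcal F_{t-1},A_t]=\mathbb E[M_t-M_{t-1}\mid\mathcal F_{t-1}]\ge0 .$$

Multiplying the recursion by $\Delta_t^j\ge0$ and taking expectations gives

$$\mathbb E[H_t\Delta_t^j]+\mathbb E[H_{t-1}\mathbb I\{A_t=j\}\Delta_{t-1}^j]\le\mathbb E[H_{t-1}\Delta_{t-1}^j]+\mathbb E[I_t\Delta_t^j]+\mathbb E[M_t-M_{t-1}].$$

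Sum over $t$ and use $\Delta_t^j=(Y_t^j-X_t^j)_+$ to obtain

$$\sum_{t\in\mathcal T}\mathbb E\big[H_t\,\mathbb I\{A_{t+1}=j\}\,\Delta_t^j\big]\le\sum_{t=1}^T\mathbb E\big[I_t(Y_t^j-X_t^j)_+\big]+F. \tag{6}$$

Now fix $t\in\mathcal T$, condition on $\mathcal G_t$, and suppose that $j$ is calm. Up to and including its first play after $\tau_j(t)$, the isolated policy decides using only the other arms and the path of arm $j$ up to $\tau_j(t)$. Hence *the pair $(H_t,Y_t^j)$ is conditionally independent of $X_t^j$*.

Let $h:=\mathbb P(H_t=1\mid\mathcal G_t)$. Since $\Delta_t^j\ge v-X_t^j$,

$$\mathbb E\big[H_t\,\mathbb I\{A_{t+1}=j\}\,\Delta_t^j\mid\mathcal G_t\big]\ge\frac{e_j}{d_j}\,h\,d_j\ge h\,e_j^* . \tag{7}$$

We have $X_t^\ell=v\le u^*$ and $n(u^*)\le1/8$, so a union bound gives $\mathbb P(Y_t^j\le u^*\mid\mathcal G_t)\ge7/8$. Also $I_t\le H_t$, because $\tau_j(t)<t$. Therefore

$$\mathbb E\big[(1-I_t)(X_t^j-Y_t^j)_+\mid\mathcal G_t\big]\ge\mathbb P\big(H_t=0,\ Y_t^j\le u^*\mid\mathcal G_t\big)\,e_j^*\ge\big(\tfrac78-h\big)e_j^* . \tag{8}$$

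Add (7) and (8), take expectations, sum over $t\in\mathcal T$, and apply (6). Taking the infimum over isolated policies finishes the proof. $\square$

*Proof of Theorem 3.1.* Inequality (2) and Propositions 3.5–3.7 give

$$\Lambda\le8\Gamma+2(4\Gamma+\Gamma)+\frac87\Big(\sum_j\rho_j+KF\Big)\le\frac87\sum_j\rho_j+20\Gamma .$$

Lemma 3.3 and Proposition 3.4 then give the upper bound, since $N^2\ln(3NT)=O(\ln^5(KT))$.

For the lower bound, take any policy $\pi$. The isolated learner of arm $j$ can simulate $\pi$ and set $I_t=\mathbb I\{A_t=j\}$. In round $t$, the $K$ isolated regrets add up to

$$\Delta_t^{A_t}+\sum_{j\ne A_t}(X_t^j-Y_t^j)_+\le2\Delta_t^{A_t}.$$

Indeed, only a unique best arm can contribute to the sum, and $Y_t^j\ge X_t^{A_t}$ for $j\ne A_t$. Hence $\sum_j\rho_j\le2R_T(\pi)$. $\square$

### 3.3 Polynomial Tails

We now prove Theorem 3.2, using the standard estimates in Appendix, Lemma 5.3. The constants $c,C>0$ may change from line to line and may depend on the step law. By Lemma 5.3(a), $F=\widetilde O(b)$ and $\Gamma=\widetilde O(Kb)$. Note also that

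$$b^{\alpha/2}=\max\{T^{\alpha/4},\sqrt{KT}\}\le T. \tag{9}$$

**Proposition 3.8.** *In the setting of Theorem 3.2, with only the upper tail assumption, $R_T^*=\widetilde O(KTb^{1-\alpha/2})$.*

*Proof. Case $b=(KT)^{1/\alpha}$.* Divide time into blocks of length $w=\lceil\sqrt{KT}\rceil$. In a block $(s,s']$, play each arm once, and then play the arm with the best observed value. Each of the first $K$ pulls costs at most $F$ in expectation.

The best observed value has mean at least $\mathbb EM_s$, so each later pull costs at most $\mathbb EM_{s'}-\mathbb EM_s$. The total is at most

$$(\lceil T/w\rceil K+w)F=\widetilde O(\sqrt{KT}\,b)=\widetilde O(KTb^{1-\alpha/2}).$$

*Case $b=\sqrt T>(KT)^{1/\alpha}$.* Here $\beta:=\alpha/2\in(1,2]$. By Theorem 3.1, it suffices to show that $\rho_j=\widetilde O(T^{3/2-\alpha/4})$. A safe arm has $\rho_j=0$.

For a walk arm, consider the submartingale $Z_t:=Y_t^j-X_t^j$, and take $\kappa$ from Lemma 5.3(b). At time $\tau=0$, and after each play at a time $\tau$, set $z:=Z_\tau$ and schedule the next play for time $\tau+w$, where

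$$w:=\max\big\{1,\lfloor z_+^\beta/(4\kappa)\rfloor\big\}.$$

We bound the cost of this cycle given $\mathcal F_\tau$. Let $\mu:=\mathbb E[M_{(\tau+w)\wedge T}-M_\tau\mid\mathcal F_\tau]$. The expected sum of $\mu$ over all cycles is $F$. The play that ends the cycle costs at most $z_++\mu$.

If $w\ge2$, then $z/2\ge\sqrt{\kappa w}$. Let $S_n$ and $S_n'$ be the increments after $\tau$ of arm $j$ and of an arm attaining $Y_\tau^j$. A waiting round $\tau+n$ costs at most

$$\mathbb E(S_n-z/2)_++\mathbb E(-S_n'-z/2)_+\le C\kappa nz^{1-\alpha}.$$

These costs sum to at most $C\kappa w^2z^{1-\alpha}\le Cz$. So the cycle costs at most $Cz_++\mu$, and it remains to sum $z_+$ over the cycles.

The cycles with $z\le\mu$ contribute at most $F$. At most one cycle has $\tau+w>T$. This event is known at time $\tau$, so that cycle contributes at most $\mathbb E\Delta_T^j=F$.

In every other cycle, for $n\le w$, the variable $Z_{\tau+n}$ has positive conditional mean, and its positive part has conditional mean at most $z+\mu\le2z$. Hence $\mathbb E[|Z_{\tau+n}|\mid\mathcal F_\tau]\le4z$, and Jensen's inequality gives

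$$\sum_{n=1}^w\mathbb E\big[(1+|Z_{\tau+n}|)^{1-\beta}\mid\mathcal F_\tau\big]\ge w(1+4z)^{1-\beta}\ge cz/\kappa .$$

It follows that

$$\rho_j\le CF+C\kappa\sum_{t=1}^T\mathbb E(1+|Z_t|)^{1-\beta}.$$

Since $Y_t^j$ is independent of $X_t^j$, Lemma 5.3(c) yields

$$\mathbb E(1+|Z_t|)^{1-\beta}\le\frac C{\sqrt t}\sum_{0\le k\le\sqrt t}(1+k)^{1-\beta}+t^{(1-\beta)/2}=\widetilde O\big(t^{(1-\beta)/2}\big).$$

Summing over $t$ gives the claim. $\square$

**Proposition 3.9.** *In the setting of Theorem 3.2, every walk arm $j$ has $\rho_j=\widetilde\Omega(Tb^{1-\alpha/2})$.*

*Proof.* We first show that there are constants $c_0,c_1>0$ such that, for large $T$ and $T/2\le s\le T$,

$$\mathbb P(Y_s^j-X_s^j\ge2c_0b)\ge c_1 . \tag{10}$$

Suppose that $b=\sqrt T$ or $K=2$. By Lemma 5.3(c),(d) and symmetry, $X_s^j\le-2c_0b$ with constant probability. Independently, $Y_s^j\ge0$ with probability at least $1/2$.

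Otherwise, $b=(KT)^{1/\alpha}$ and there are at least $K/3$ other walk arms. By Lemma 5.3(d), each exceeds $b$ with probability at least $c/K$. So $Y_s^j>b$ with constant probability, while $X_s^j\le0$ with probability at least $1/2$. This proves (10).

Let $\kappa$ be a sufficiently large fixed power of $\ln T$, and let $w:=\lfloor b^{\alpha/2}/\kappa\rfloor$. By (9), $1\le w\le T/\kappa$ for large $T$. For a window $(s,s+w]$ with $T/2\le s\le T-w$, define

$$\mathcal E:=\{c_0b\le Y_t^j-X_s^j\le\kappa b\ \text{ for all }t\in(s,s+w]\}.$$

Doob's inequality and Lemma 5.3(a) give two estimates.

- Given $\mathcal F_s$, an arm attaining $Y_s^j$ falls by more than $c_0b$ during the window with probability at most $\mathbb E|S_w|/(c_0b)\le1/2$.
- The event $\max_{i,\,t\le T}|X_t^i|>\kappa b/2$ has probability at most $c_1/4$.

Together with (10), they give $\mathbb P(\mathcal E)\ge c_1/4$.

Fix a deterministic isolated policy. Condition on arm $j$ up to time $s$ and on the entire paths of the other arms. This determines $\mathcal E$ and the time of the first play after $s$, and leaves the later steps of arm $j$ with their original law.

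On $\mathcal E$, if that play falls inside the window, its expected cost is at least $c_0b$. If it does not, Lemma 5.3(d) shows that the expected cost of waiting is at least

$$\sum_{n=1}^w\kappa b\;\mathbb P(S_n>2\kappa b)\ge cw^2(\kappa b)^{1-\alpha}=\widetilde\Omega(b).$$

There are at least $cTb^{-\alpha/2}$ disjoint windows, which proves the claim. $\square$

*Proof of Theorem 3.2.* The rate of $R_T^*$ follows from Propositions 3.8 and 3.9 and from $R_T^*\ge\frac12\sum_j\rho_j$. By (9), $\Gamma=\widetilde O(KTb^{1-\alpha/2})$, so Theorem 3.1 gives the same upper bound for Ledger. Finally,

$$R_T^*/\Gamma=\widetilde\Omega\big(\min\{T^{1-\alpha/4},\sqrt{T/K}\}\big).$$

This grows polynomially in $T$ when $\alpha<4$ and $K\le T^{1-\varepsilon}$, so the additive term in Theorem 3.1 is then $o(R_T^*)$. $\square$

## 4 Conclusion

For independent centered random walks with known step laws and exact observations, planning improves on a simple expected-improvement rule by at most a factor 8, plus the cost of polylogarithmically many pulls of each arm. The factor does not depend on the number of arms or on the laws, and no moment beyond the first is needed.

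The reduction to isolated problems also shows how far the sublinear regret found in [1] extends. For a fixed number of arms with symmetric power tails, as in Theorem 3.2, the optimal exponent of $T$ is $1/2+1/\alpha$ for $1<\alpha\le2$ and $3/2-\alpha/4$ for $2\le\alpha\le4$. It drops below $1$ as $\alpha$ passes $2$ and reaches $1/2$ at $\alpha=4$.

The additive term can dominate our bound, for instance with light tails or with very many arms. We leave open whether an equally simple policy has a purely multiplicative constant-factor guarantee on all instances.

## 5 Appendix

### 5.1 Missing Details in Setting

**Proposition 5.1.** *The inequalities (1) hold, and $KF=\Gamma$ when the starting points coincide.*

*Proof.* Every policy satisfies $\mathbb EX_t^{A_t}=\mathbb EX_{t-1}^{A_t}\le\mathbb EM_{t-1}$. Summing over $t$ gives $R_T^*\ge F$. A learner who sees all arms after each round attains $F$ by playing the previous best arm.

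Next, $\mathbb E\Delta_T^j=F+M_0-X_0^j$, which gives both claims about $KF$.

Finally, for $i\ne j$, Jensen's inequality gives

$$\sigma_j(T)\le\mathbb E|S_T^j-S_T^i|\le\mathbb E|X_T^j-X_T^i|+|X_0^j-X_0^i|\le2\,\mathbb E|X_T^j-X_T^i|\le2\Gamma,$$

where the last step uses $|X_T^j-X_T^i|\le\Delta_T^i+\Delta_T^j$. $\square$

### 5.2 Missing Details in Challenges

**Proposition 5.2.** *Consider one safe arm and one walk, both started at $0$, and let $T$ be a multiple of $4$. For every policy $\pi$ that is not given the step law, there is a centered, finitely supported law under which $R_T(\pi)\ge c\sqrt T\,R_T^*>0$, where $c>0$ is an absolute constant.*

*Proof.* Under the base law, a step equals $-T$ (a crash) with probability $1/(T+1)$, and equals $1$ otherwise. Playing the walk until the first crash shows that $R_T^*\le T$.

With probability at least $1/6$, a crash occurs by time $T/4$. In that case, every play of the walk in $\mathcal I:=(T/4,T/2]$ costs at least $T/2$. Let $n$ be the number of plays of the walk in $\mathcal I$. If, with probability at least $1/12$, such a crash occurs and $n>\sqrt T/8$, then the base law proves the claim.

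Otherwise, $\mathbb P(n\le\sqrt T/8)\ge1/12$. On this event, the number of pairs $s\le t$ in $\mathcal I$ with no play of the walk in $[s,t]$ is at least

$$\frac{(T/4-n)^2}{2(n+1)}\ge cT^{3/2}.$$

Add to each step an independent perturbation, equal to $\pm\eta^{-2}$ with probability $\eta/2$ each and to $0$ otherwise. Let $\eta\to0$ with $T$ fixed.

With probability $(1-o(1))\eta/2$, the only perturbation is a positive one at time $s$. The policy then acts as under the base law until its first play at or after $s$, and loses at least $\eta^{-2}-T^2$ in each round from $s$ until that play. Summing over $s$ gives $R_T(\pi)\ge cT^{3/2}/\eta$.

Now consider playing the walk until it is seen below $-\eta^{-2}/2$. Separating the cases of zero, one and several perturbations bounds the regret of this policy by $T/\eta+O(T^4)$. A small enough $\eta$ proves the claim. $\square$

### 5.3 Missing Details in Polynomial Tails

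**Lemma 5.3.** *Let $S_n$ be a walk with nondegenerate symmetric steps satisfying $\mathbb P(\xi>x)\le c_+x^{-\alpha}$ for $x\ge1$, where $1<\alpha\le4$. Uniformly over $1\le k,n\le T$:*

*(a) For $k$ copies of the walk, $\mathbb E\max_{i\le k}|S_n^i|=\widetilde O(\sqrt n+(kn)^{1/\alpha})$.*

*(b) If $\alpha>2$, there is $\kappa\ge1$ with $\kappa=\widetilde O(1)$ such that $\mathbb P(S_n>x)\le\kappa nx^{-\alpha}$ for all $x\ge\sqrt{\kappa n}$.*

*(c) $\sup_y\mathbb P(S_n\in[y,y+1])\le C/\sqrt n$.*

*(d) If also $\mathbb P(\xi>x)\ge c_-x^{-\alpha}$ for $x\ge1$, then $\mathbb P(S_n>x)\ge c\min\{1,nx^{-\alpha}\}$ for $x\ge1$.*

*Proof.* Truncating the steps at $x/r$ and applying Bennett's inequality gives the Fuk–Nagaev bound: for $x>0$ and $r\ge1$,

$$\mathbb P(S_n>x)\le n\,\mathbb P(|\xi|>x/r)+\left(\frac{e\,r\,n\;\mathbb E[\xi^2\,\mathbb I\{|\xi|\le x/r\}]}{x^2}\right)^{r}.$$

For $\alpha>2$, take $r=\lceil\ln T\rceil+2$. The first term is at most $Cr^\alpha nx^{-\alpha}$. If $x\ge1$ and $x^2\ge e^2rn\,\mathbb E\xi^2$, the second term is at most $(Crn/x^2)^2/T\le Cr^2nx^{-\alpha}$. This proves (b).

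For $\alpha\le2$, taking $r=1$ gives $\mathbb P(S_n>x)\le Cnx^{-\alpha}\ln(2+x)$ for $x\ge1$. In both cases, integrating $\min\{1,2k\,\mathbb P(S_n>x)\}$ over $x>0$ proves (a).

Part (c) is the Kolmogorov–Rogozin inequality for a nondegenerate step law [10].

Part (d) follows from Lévy's inequality for symmetric summands, $\mathbb P(\max_{i\le n}|\xi_i|>x)\le2\,\mathbb P(|S_n|>x)$. $\square$
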